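# NP-Hardness of $k$-Community Structures via Individual Preference Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-community structure of a graph is a partition into $k$ parts in which every vertex is adjacent to at least as large a fraction of its own part as of any other part. The notion goes back to Olsen (2013). The complexity of deciding whether such a partition exists has remained open, even for $k=2$. We show that the problem is NP-complete for every fixed $k\ge 2$, whether or not singleton parts are allowed and whether or not the parts must be connected. Our starting point is that community structures are the individual preference (IP) stable clusterings of Ahmadi et al. (2022) for a metric with two distances. One reduction handles all values of $k$ up to a given bound at once. As a consequence, the minimum number of communities of an $n$-vertex graph is NP-hard to approximate within a factor of $n^{1/45}$. We also show that the case $k=2$ is W[1]-hard when parameterized by clique-width.

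## 1 Introduction

Community detection asks for a partition of a network into groups whose members are more closely tied to each other than to outsiders. Many formalizations optimize a global score, which promises nothing to an individual vertex. Olsen (2013) proposed a requirement on each vertex instead: the proportion of its own community to which it is adjacent should be at least the corresponding proportion for every other community. He proved that every connected graph on at least four vertices, other than a star, has such a partition into two or more communities of size at least two. He also showed how to find one in polynomial time.

Olsen's algorithm does not control the number $k$ of communities, and much less is known when $k$ is prescribed. Until the work of Bazgan et al. (2020), stars were the only known connected graphs on four or more vertices without a 2-community structure. These authors asked for the complexity of deciding whether a graph can be split into two communities, with and without a connectivity requirement. Baghirova et al. (2024) repeated the question, and noted that it is open for every fixed $k$ and also when $k$ is part of the input.

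The same requirement arose independently in metric clustering. Ahmadi et al. (2022) call a clustering *IP-stable* if no point has a smaller average distance to another cluster than to its own. They prove that deciding whether an IP-stable 2-clustering exists is NP-hard. Their proof uses the fact that stability is unaffected when a constant is added to all distances. One can therefore design a sparse system of repulsions on well-separated scales, in which a strong repulsion separates a variable from its negation and weaker ones encode the clauses. We take this idea to unweighted graphs, where all repulsions have the same strength.

**Our Contributions.** We identify community structures with the IP-stable clusterings of two-distance metrics (Section 2). Our main result turns a 3-SAT formula and an integer $K$ into a graph with the following property (Section 3). If the formula is satisfiable, the graph has a connected $k$-community structure for *every* $2\le k\le K$. Otherwise it has a $k$-community structure for *no* such $k$, even if singletons and disconnected communities are allowed. This answers the questions of Bazgan et al. and Baghirova et al. in all their variants.

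The gap between the two cases shows that Olsen's theorem cannot be strengthened to produce approximately the fewest communities. This number is NP-hard to approximate within $n^{1/45}$ (Section 4).

Finally, we consider special inputs (Section 5). The problem is known to be polynomial on graphs of bounded clique-width. We prove that the exponent must grow with the clique-width unless $\mathrm{FPT}=\mathrm{W}[1]$. We also deduce that IP-stable $k$-clustering is NP-hard for every $k\ge2$ on binary vectors with the Euclidean metric.

## 2 Community Structures and IP-Stability

All graphs are finite, simple and undirected. We write $n$ for the number of vertices and $N_G(v)$ for the neighborhood of $v$ in $G$.

**Definition 1 (Community structure).** Let $k\ge2$ and let $\mathcal C=(C_1,\dots,C_k)$ be a partition of the vertices of $G$ into nonempty sets. A vertex $v\in C_a$ is *stable* if

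$$|N_G(v)\cap C_a|\cdot|C_b|\ \ge\ |N_G(v)\cap C_b|\cdot(|C_a|-1)\qquad\text{for all } b\ne a. \tag{1}$$

The partition is a *generalized $k$-community structure* if every vertex is stable. It is a *$k$-community structure* if, in addition, every part has at least two vertices. It is *connected* if every part induces a connected subgraph.

Generalized 2-community structures are also known as partitions into two proportionally dense subgraphs (Bazgan et al., 2020).

We refer to the index of the part containing $v$ as the *color* of $v$. Let $H$ be the complement of $G$, and let $h_i(v)=|N_H(v)\cap C_i|$. For $v\in C_a$ and $b\neq a$ we have $|N_G(v)\cap C_a|=|C_a|-1-h_a(v)$ and $|N_G(v)\cap C_b|=|C_b|-h_b(v)$. Hence (1) is equivalent to

$$h_a(v)\cdot|C_b|\ \le\ h_b(v)\cdot(|C_a|-1)\qquad\text{for all } b\ne a. \tag{2}$$

Summing over $b\neq a$ gives

$$h_a(v)\cdot(n-1)\ \le\ \deg_H(v)\cdot(|C_a|-1). \tag{3}$$

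For $k=2$, conditions (2) and (3) are equivalent.

**Definition 2 (IP-stability; Ahmadi et al., 2022).** A partition $(C_1,\dots,C_k)$ of a finite metric space into nonempty sets is *IP-stable* if, whenever $v\in C_a$, $|C_a|\ge2$ and $b\ne a$,

$$\frac1{|C_a|-1}\sum_{u\in C_a}d(v,u)\ \le\ \frac1{|C_b|}\sum_{u\in C_b}d(v,u).$$

Suppose that distinct vertices are at distance $d_1$ when adjacent in $G$ and at distance $d_2>d_1$ otherwise. The two averages then equal

$$d_1+(d_2-d_1)\frac{h_a(v)}{|C_a|-1}\qquad\text{and}\qquad d_1+(d_2-d_1)\frac{h_b(v)}{|C_b|}.$$

So the IP-stable $k$-clusterings are exactly the generalized $k$-community structures.

By (2), a vertex with no $H$-neighbor of its own color is stable. In particular, every partition of $G$ into $k$ cliques is a generalized $k$-community structure. This leads to several questions. Does it help to know a partition into $k+1$ cliques? Can a graph lack a structure for many values of $k$ at once? How well can the smallest feasible $k$ be approximated? We answer these in Sections 3 and 4.

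### 2.1 Related Work and Concepts

**Community Structures.** Apart from stars and very small graphs, 2-community structures exist in trees, connected graphs of maximum degree 3, graphs of minimum degree at least $n-3$, and complements of bipartite graphs (Bazgan et al., 2018). Baghirova et al. (2024) treat forests for all $k$ and connected threshold graphs for $k=2$. For fixed $k$, the problem is polynomial on graphs of bounded clique-width (Baghirova et al., 2022). Infinite families without a generalized 2-community structure are due to Bazgan et al. (2020) and Baghirova et al. (2024). The latter paper also shows that for $k=2$, true twins that are not universal lie in the same community. Our Claim 1 extends that observation to all $k$.

Earlier hardness results impose a further constraint or objective. They prescribe a set that must lie within one community (Olsen, 2013), require communities of equal size (Estivill-Castro and Parsa, 2013), or maximize the size of a single community (Bazgan et al., 2019).

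**IP-Stability.** The reduction of Ahmadi et al. (2022) uses eleven different nonzero repulsion strengths, which grow polynomially with the formula. It therefore does not apply to graphs. We borrow from it the passage to sparse repulsions and the encoding of variables by mutually repelling pairs. Aamand et al. (2023) show that IP-stability can always be achieved up to a constant factor. In a metric with distances 1 and 2, every partition is stable up to a factor of 2, so this guarantee does not bear on our question.

**Locally Optimal Partitions.** In the satisfactory partition problem, a vertex compares numbers of neighbors instead of proportions. That problem is NP-complete (Bazgan et al., 2006), but the sizes of the parts play no role in it. Passing a value through a local optimum along rapidly decreasing weights is a standard device (e.g., Schäffer and Yannakakis, 1991), and we use it as well. The new ingredient is a gadget in which a small set of vertices controls the sizes of the parts, and thereby makes itself unstable.

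## 3 NP-Hardness

**Theorem 1 (Hardness for all $k$ at once).** *Given a 3-SAT formula $\Phi$ with $m$ clauses and an integer $K\ge2$, one can construct in time polynomial in $m$ and $K$ a connected graph $G$ on $n=O(m^{24}K^{44})$ vertices such that:*

1. *If $\Phi$ is satisfiable, then $G$ has a connected $k$-community structure for every $2\le k\le K$.*
2. *If $\Phi$ is unsatisfiable, then $G$ has no generalized $k$-community structure for any $2\le k\le K$.*

*Moreover, $G$ has minimum degree at least $0.99n$, and the construction provides a partition of $G$ into $K+1$ cliques of size at least two.*

The full proof is in Appendix A.

**High-level Idea.** We construct the complement $H$. A strong repulsion is represented by a complete bipartite graph between two large sets of twins. Twins cannot be separated once one of them has an $H$-neighbor of its own color, so such a set acts much like a single heavy point. These sets also change the sizes of the parts, which appear in the constraint of every vertex. We use this dependence to enforce the clauses.

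One set of twins, the *switch*, is joined to all clause gadgets. A literal is read as true if it shares the color $c$ of the switch. If a clause has no true literal, part of its gadget is forced to take color $c$. The switch then has many $H$-neighbors of its own color, so by (3) the part $C_c$ must be large. However, through two intermediate layers the switch drives a set of *leaves* out of $C_c$. The leaves make up almost the whole graph, so $C_c$ is small, a contradiction. If every clause is satisfied, the switch can avoid all conflicts and is stable in a small part.

Condition (1) and connectivity can be checked in polynomial time. Taking $K=k$ therefore gives the following.

**Corollary 1.** *For every fixed $k\ge2$, it is NP-complete to decide whether a graph has a $k$-community structure. The same holds for generalized, connected, and connected generalized $k$-community structures. All four problems remain NP-complete when the graph is given together with a partition into $k+1$ cliques.*

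The number $k+1$ is best possible, because a partition into $k$ cliques of size at least two already solves all four problems.

## 4 Approximating the Number of Communities

Let $G$ be a connected graph on at least four vertices that is not a star. Let $\kappa(G)$ be the least $k\ge2$ for which $G$ has a $k$-community structure. By the theorem of Olsen (2013), this number is well defined and at most $n/2$.

**Theorem 2.** *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates $\kappa(G)$ within a factor of $n^{1/45}$.*

*Proof.* Let $c_0$ be an integer constant such that $n\le c_0m^{24}K^{44}$ in Theorem 1. Choose $K=2^{45}c_0m^{24}$, which is polynomial in $m$. Then $n\le (K/2)^{45}$.

If $\Phi$ is satisfiable, then $\kappa(G)=2$, so the algorithm returns a value of at most $2n^{1/45}\le K$. Otherwise $\kappa(G)=K+1$, and it returns a value larger than $K$. Thus it decides 3-SAT. $\square$

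**Remark.** Applying Theorem 1 to the formula $(x)\wedge(\neg x)$ gives an unconditional statement. There are arbitrarily large graphs with no generalized $k$-community structure for any $2\le k\le K$, where $K=\Omega(n^{1/44})$. To our knowledge, graphs on at least $k$ vertices without a generalized $k$-community structure were previously known only for $k=2$.

## 5 Special Graphs and Metrics

### 5.1 Graphs of Bounded Clique-Width

The algorithm of Baghirova et al. (2022) runs in polynomial time for each fixed clique-width, with an exponent that depends on the width. We show that such a dependence is necessary.

**Theorem 3.** *For $k=2$, each of the four problems in Corollary 1 is W[1]-hard when parameterized by clique-width.*

**High-level Idea.** For $k=2$, our construction determines the ratio between the sizes of the two parts almost exactly. A clause gadget then tests whether its true literals carry a given fraction of its total weight. This lets it express the capacity constraint of a bin, and only a few gadgets of this kind are needed. The proof is in Appendix B.

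### 5.2 IP-Stable Clusterings of Binary Vectors

**Corollary 2.** *For every fixed $k\ge2$, it is NP-hard to decide whether a data set has an IP-stable $k$-clustering. This holds for metrics with distances 1 and 2. It also holds for binary vectors under the $\ell_p$ metric, for every fixed $1\le p<\infty$.*

*Proof.* The first statement follows from Corollary 1 and the equivalence in Section 2.

For the second, introduce one coordinate for each edge of $G$, equal to 1 exactly at its two endpoints. Give each vertex $v$ another $n-\deg_G(v)$ coordinates in which only $v$ has a 1. Every vector then has $n$ ones. Two vectors are at distance $(2n-2)^{1/p}$ if their vertices are adjacent and at distance $(2n)^{1/p}$ otherwise. So the same equivalence applies. $\square$

## 6 Discussion

We showed that deciding the existence of a $k$-community structure is NP-complete for every $k\ge2$. The least feasible $k$ is hard to approximate within a polynomial factor, and the problem is W[1]-hard with respect to clique-width. All three results come from one construction, obtained by viewing communities as IP-stable clusters.

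Our graphs are dense, and the proof relies on large sets of twins. It remains to determine the complexity when $G$ or its complement has bounded maximum degree, and when $G$ is bipartite or split. We did not optimize the exponent $1/45$. It would be interesting to know whether $\kappa(G)$ can be approximated within $n^{1-\varepsilon}$ for some $\varepsilon>0$.

# Appendix

## A Proof of Theorem 1

We describe the construction in slightly greater generality so that it can be reused in Appendix B. Let $\Phi$ be a CNF formula with $m\ge1$ nonempty clauses. Each variable $x$ has a positive integer weight $w(x)$, and $\omega$ denotes the total weight. Fix an integer $\lambda$ and define $t$ and $M$ by

$$\lambda\ge 4(m+1)K^2,\qquad t=3\omega\lambda^{11},\qquad M=t^2/\lambda .$$

Note that $\lambda\ge32$. For Theorem 1, every clause has at most three literals, all weights equal 1, and $\lambda=4(m+1)K^2$. We may assume that every variable occurs in some clause, so that $\omega\le3m$ in this case.

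**Structure of the instance.** We define a graph $H$ and let $G$ be its complement. In this appendix, adjacency refers to $H$ unless stated otherwise.

To *join* two sets means to add all edges between them. A *block* is an independent set whose vertices will all have the same neighborhood. A *bundle* consists of $K-1$ pairwise joined blocks. The vertices of $H$ are as follows.

| Object | Number | Description |
|---|---|---|
| literal block $X_\ell$ | two per variable $x$, for $\ell\in\{x,\neg x\}$ | block of size $w(x)\lambda^9t$ |
| clause bundle $Y_j$ | one per clause | bundle with blocks of size $\lambda^7t$ |
| switch $S$ | one | block of size $\lambda^5t$ |
| guard $Z$ | one | bundle with blocks of size $\lambda^3t$ |
| relay | $t$ | single vertex |
| leaf | $t$ per relay | single vertex |
| pad | $M$ | clique on $K$ vertices |

Besides the edges inside bundles and pads, we join:

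- $X_x$ to $X_{\neg x}$, for every variable $x$;
- $Y_j$ to $X_\ell$, for every literal $\ell$ of clause $j$;
- $S$ to every $Y_j$ and to $Z$;
- every relay to $Z$ and to its own $t$ leaves.

There are no other edges. In particular, each pad is a connected component of $H$.

The *core* consists of all vertices other than the leaves and the pad vertices. Its size is at most

$$2\omega\lambda^9t+\big((m+1)K+1\big)\lambda^7t\ \le\ 3\omega\lambda^9t\ =\ M/\lambda. \tag{4}$$

There are $t^2=\lambda M$ leaves, so

$$(\lambda+K)M\ <\ n\ \le\ (\lambda+K+1)M\ \le\ 2\lambda M. \tag{5}$$

In the setting of Theorem 1 this gives $n\le18\omega^2\lambda^{22}=O(m^{24}K^{44})$.

Every degree in $H$ is at most the size of the core, and hence at most $n/\lambda^2$. So $G$ has minimum degree at least $0.99n$, and in particular it is connected.

The following $K+1$ sets are independent in $H$:

- the positive literal blocks together with $S$ and the relays;
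- the negative literal blocks together with the leaves;
- for each $1\le i\le K-1$, the union of the $i$-th blocks of all bundles.

Adding the vertices of each pad to $K$ different sets yields the required partition of $G$ into $K+1$ cliques.

It remains to prove the two implications. Fix $k$ with $2\le k\le K$.

### A.1 Satisfying assignment $\Rightarrow$ connected $k$-community structure

Given a satisfying assignment, color the vertices as follows.

- The blocks of true literals, the switch and the relays get color 1.
- The blocks of false literals get color 2.
- The leaves get color $k$.
- Each pad gets one vertex of each color $1,\dots,k-1$. Its remaining vertices get color $k$.
- In each bundle, one block gets color $i$ for each $i\in\{2,\dots,k-1\}$ that does not occur on a literal block joined to the bundle. The remaining blocks get color $k$.

The last step is possible because $k-2\le K-1$.

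Every color occurs in each of the $M\ge2$ pads. So every part has at least two vertices and meets at least two components of $H$. Vertices in different components of $H$ are adjacent in $G$, so every part is connected in $G$.

For $i<k$, the set $C_i$ is independent in $H$ by construction, so its vertices are stable. By (4), we have $|C_i|\le2M$ for $i<k$. Also $|C_k|-1\ge\lambda M$. Hence, by (2), a vertex $v\in C_k$ is stable provided that

$$h_k(v)\le\tfrac\lambda2\,h_i(v)\qquad\text{for all } i<k. \tag{6}$$

We check (6) for each kind of vertex of color $k$, using $\lambda/2\ge\max\{K,3\}$.

1. A leaf has $h_k=0$.
2. A pad vertex has $h_k\le K$ and $h_i=1$ for all $i<k$.
3. A vertex of $Z$ has $h_k\le K\lambda^3t$. It has $h_1\ge\lambda^5t$, and $h_i=\lambda^3t$ for $1<i<k$.
4. If $k=2$, a vertex in the block of a false literal has $h_2\le mK\lambda^7t\le\lambda^9t\le h_1$.
5. If $k=2$, a vertex of $Y_j$ has $h_1\ge\lambda^9t$, because clause $j$ has a true literal. It has $h_2\le2\lambda^9t+K\lambda^7t\le3\lambda^9t$.
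6. If $k\ge3$, a vertex of $Y_j$ has $h_k\le K\lambda^7t$, and again $h_1\ge\lambda^9t$. Each color $1<i<k$ occupies a literal block of clause $j$ or a block of $Y_j$, so $h_i\ge\lambda^7t$.

Thus the coloring is a connected $k$-community structure.

### A.2 Generalized $k$-community structure $\Rightarrow$ satisfying assignment

Let $(C_1,\dots,C_k)$ be a generalized $k$-community structure. The claims below hold for arbitrary weights and clause lengths.

**Claim 1.** *If a vertex $v$ of a block has color $a$ and $h_a(v)>0$, then the whole block has color $a$. In particular, if a color occurs in two joined blocks, then both blocks have that color throughout.*

*Proof.* Suppose that a vertex $u$ of the same block has color $b\ne a$. The two vertices have the same counts $h_a$ and $h_b$. Inequality (2) for $v$ gives $0<h_a|C_b|\le h_b(|C_a|-1)$. So $h_b>0$ and $h_a|C_b|<h_b|C_a|$. Inequality (2) for $u$ gives $h_b|C_a|\le h_a(|C_b|-1)<h_a|C_b|$, a contradiction. $\square$

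**Claim 2.** *Every color occurs in every pad. Moreover, for every vertex $v$ of color $a$ and every color $b$,*

$$h_a(v)\le2\lambda\,h_b(v). \tag{7}$$

*Proof.* Suppose that a pad misses a color $b$. Then two of its $K\ge k$ vertices have the same color $a$. Each of them has $h_a\ge1$ and $h_b=0$, which violates (2).

Consequently $|C_b|\ge M$ for all $b$. By (5), $|C_a|\le2\lambda M$. Now (7) follows from (2) when $b\ne a$, and it is trivial when $b=a$. $\square$

**Claim 3.** *For every variable $x$, no color occurs in both $X_x$ and $X_{\neg x}$.*

*Proof.* Otherwise, by Claim 1, both blocks have a single color $a$. Let $v\in X_x$ and $b\ne a$. Then $h_a(v)\ge\lambda^9t$. All neighbors of $v$ of color $b$ lie in clause bundles, so $h_b(v)\le mK\lambda^7t$. Since $2mK<\lambda$, this contradicts (7). $\square$

**Claim 4.** *Suppose that all of $S$ has color $c$. Then no vertex of $Z$ has color $c$, every relay has color $c$, and no leaf has color $c$.*

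*Proof.* A vertex of $Z$ of color $c$ would have $h_c\ge\lambda^5t$. For $b\ne c$ it would have $h_b\le|Z|+t\le K\lambda^3t$. Since $2K<\lambda$, this contradicts (7).

Next we show that every color $b\ne c$ occurs on more than $2\lambda t$ vertices of $Z$. There are two cases.

- *No color occurs in two blocks of $Z$.* The $K-1\ge k-1$ blocks then use pairwise disjoint nonempty subsets of the $k-1$ colors other than $c$. Hence each of these colors occupies a whole block, which has $\lambda^3t>2\lambda t$ vertices.
- *Some color $a$ occurs in two blocks of $Z$.* By Claim 1, both blocks have color $a$ throughout. A vertex $v$ in one of them has $h_a(v)\ge\lambda^3t$, so $h_b(v)\ge\lambda^2t/2$ by (7). The neighbors of $v$ outside $Z$ are the $t$ relays and the vertices of $S$, and the latter have color $c$. Hence at least $\lambda^2t/2-t>2\lambda t$ vertices of $Z$ have color $b$.

A relay of color $b\ne c$ would therefore have $h_b>2\lambda t$. Its only possible neighbors of color $c$ are its $t$ leaves, so this contradicts (7). Thus every relay has color $c$.

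Finally, a leaf of color $c$ would have $h_c=1$ and $h_b=0$ for $b\ne c$, again contradicting (7). $\square$

**Claim 5.** *If a color $c$ occurs in $S$, then it occurs in no clause bundle.*

*Proof.* Otherwise, by Claim 1, the switch and some block of a clause bundle have color $c$ throughout. A vertex $v\in S$ then satisfies

$$h_c(v)\ge\lambda^7t\qquad\text{and}\qquad\deg_H(v)\le(m+1)K\lambda^7t .$$

By Claim 4, the part $C_c$ contains none of the $\lambda M$ leaves. So $|C_c|\le(K+1)M$ by (5). Inequality (3) now gives

$$n-1\ \le\ (m+1)K\,(|C_c|-1)\ <\ (m+1)K(K+1)M\ <\ \lambda M,$$

which contradicts (5). $\square$

We can now define the assignment. Let $c$ be the color of some vertex of $S$. Set a variable $x$ to true if and only if $c$ occurs in $X_x$. By Claim 3, every literal whose block contains color $c$ is true.

Suppose that clause $j$ is not satisfied. Then $c$ occurs in none of its literal blocks. By Claim 5, it does not occur in $Y_j$ either. Take the $K-1$ blocks of $Y_j$ together with one literal block of the clause. These are $K\ge k$ pairwise joined blocks that use at most $k-1$ colors, so some color $a$ occurs in two of them. By Claim 1, both have color $a$ throughout.

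At least one of these two blocks belongs to $Y_j$, and a vertex $v$ in it has $h_a(v)\ge\lambda^7t$. All neighbors of $v$ of color $c$ lie in $S$, so $h_c(v)\le\lambda^5t$. This contradicts (7). Hence the assignment satisfies $\Phi$, and the proof of Theorem 1 is complete. $\square$

## B Proof of Theorem 3

We reduce from Unary Bin Packing. An instance consists of positive integer item sizes $s_1,\dots,s_p$ written in unary, a capacity $B$, and a number of bins $\beta$. The question is whether the items can be distributed so that every bin receives total size at most $B$. We use two known results.

- Unary Bin Packing is W[1]-hard with parameter $\beta$ (Jansen et al., 2013).
- Forests have clique-width at most 3, and complementing a graph at most doubles its clique-width (Courcelle and Olariu, 2000).

**Structure of the instance.** Let $W=\sum_is_i$ and $\theta=W-B$. We may assume that $1\le\theta\le W$ and $\beta\le p$. The formula has a variable $x_{ij}$ for each item $i$ and bin $j$, and one more variable $f$. It has $m=p+\beta+1$ clauses:

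- an *item clause* $(x_{i1}\vee\dots\vee x_{i\beta})$ for each item $i$;
- the clause $(\neg f)$;
- a *bin clause* $(\neg x_{1j}\vee\dots\vee\neg x_{pj}\vee f)$ for each bin $j$.

We apply the construction of Appendix A with

$$K=2,\qquad\lambda=16(m+1)W,\qquad w(x_{ij})=s_i,\qquad w(f)=(\lambda+2)\big(\theta-\tfrac12\big)-W .$$

The weight $w(f)$ is a positive integer, because $\lambda$ is even and exceeds $2W$. The graph has polynomial size. Since $K=2$, every bundle is a single block and every pad is an edge.

**Claim 6.** *The clique-width of $G$ is at most $8\beta+20$.*

*Proof.* Let $H_0$ be obtained from $H$ by keeping one vertex of each block. Call the switch and the $\beta$ bin clause vertices of $H_0$ *special*. Deleting them leaves a forest, consisting of:

- one subdivided star for each item;
- one path for $f$;
- the tree formed by $Z$, the relays and the leaves;
- the pads.

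The *type* of a forest vertex is its set of special neighbors. This set is empty, a single special vertex, or the set of all bin clause vertices. So there are at most $\beta+3$ types.

Build the forest by an expression with three labels, and additionally record in each label the type of the vertex. This uses at most $3(\beta+3)$ labels. Then add the special vertices with $\beta+1$ new labels and insert their edges. So $H_0$ has clique-width at most $4\beta+10$.

Creating a whole block with one label in place of each single vertex gives the same bound for $H$. Complementation at most doubles it. $\square$

For an arbitrary truth assignment, call a 2-coloring *canonical* if color 1 consists of the blocks of true literals, the switch, the relays, and one vertex of each pad. This is the coloring of Section A.1 with $k=2$.

**Claim 7.** *Up to exchanging the colors, every generalized 2-community structure of $G$ is canonical for some assignment. In every canonical coloring, both parts are connected in $G$ and have at least two vertices, and all vertices outside the clause blocks are stable.*

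*Proof.* Every block has a neighbor in $H$, say of color $a$. If the block contained both colors, Claim 1 applied to one of its vertices of color $a$ would give a contradiction. So every block has a single color. We may assume that $S$ has color 1. Claims 2 to 5 then say that the coloring is canonical.

The second statement was verified in Section A.1. Only cases 5 and 6 there, which concern clause bundles, used the weights, the clause lengths, or the fact that the assignment is satisfying. $\square$

It remains to determine when the clause vertices of a canonical coloring are stable. Let $q=|C_1|/(n-1)$. By (4),

$$M\le|C_1|\le M+M/\lambda\qquad\text{and}\qquad(\lambda+2)M\le n-1\le(\lambda+2)M+M/\lambda .$$

It follows that

$$\big|(\lambda+2)q-1\big|\le\frac1\lambda,\qquad\text{and in particular}\qquad\frac1{2\lambda}\le q\le\frac2\lambda. \tag{8}$$

Consider a clause whose literals have total weight $D$ and whose true literals have total weight $A$. A vertex $v$ of its block has color 2. With $\eta=\lambda^{-4}$, it satisfies

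$$h_1(v)=(A+\eta)\lambda^9t\qquad\text{and}\qquad\deg_H(v)=(D+\eta)\lambda^9t .$$

For $k=2$, inequality (3) can be rewritten as $h_1(v)\ge q\deg_H(v)$. So $v$ is stable if and only if

$$A\ \ge\ qD-(1-q)\eta. \tag{9}$$

By (8), the right side is positive, so (9) fails whenever $A=0$. We consider the three kinds of clauses in turn.

1. *Item clause.* Here $D=\beta s_i$, so $qD\le2\beta s_i/\lambda\le s_i$. Thus (9) holds exactly when $x_{ij}$ is true for some $j$.
2. *The clause $(\neg f)$.* Here $A\in\{0,D\}$, so (9) holds exactly when $f$ is false.
3. *Bin clause.* Here $D=(\lambda+2)(\theta-\frac12)$. By (8), the right side of (9) differs from $\theta-\frac12$ by at most $W/\lambda+\eta<\frac12$. Since $A$ is an integer, (9) holds exactly when $A\ge\theta$. If $f$ is false, then $A=W-\sum_{i:\,x_{ij}\text{ true}}s_i$, and the condition becomes $\sum_{i:\,x_{ij}\text{ true}}s_i\le B$.

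Hence some canonical coloring has all its vertices stable if and only if every item can be placed in at least one bin without exceeding any capacity. Discarding repeated placements shows that this is equivalent to the existence of a packing.

By Claim 7, a feasible instance therefore yields a connected 2-community structure, while an infeasible one admits no generalized 2-community structure. Together with Claim 6, this is a parameterized reduction to each of the four problems. $\square$
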